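# The Price of Layering for Leaky Flows on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Directed Acyclic Markov Decision Process (DAMDP) is executed by cutting its graph into layers and visiting them in turn. One graph admits many layerings, and the choice decides what the agent knows when it acts. We ask how much value this choice can cost. In general, two layerings can differ by a factor exponential in the number of nodes. We show that in the maximum leaky flow problem with $k$ units of flow they differ by at most $O(\log k)$, whatever the depth of the graph and the failure probabilities of its edges. To this end, we prove that routes fixed before the episode always deliver an $\Omega(1/\log k)$ fraction of the deterministic generalised maximum flow, and that this order is optimal. We then construct graphs, already layered and with a single failure probability, whose natural layering loses a factor $\Omega(\log k/\log\log k)$.

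## 1 Introduction

Robert et al. (2025) introduced DAMDPs to model control problems in which the state of a node is driven by the states and actions of its parents. Their planning and posterior sampling algorithms operate on layered graphs, with one layer per time step. An arbitrary directed acyclic graph (DAG) is brought into this form by inserting artificial nodes that relay information (their Remark G.1).

This reduction involves a choice. A relay can be placed before a node or after it, and even a layered graph can be layered again by delaying some of its nodes. The dynamics stay the same, but a node that acts later sees more. Since regret is measured against the best policy for the chosen layering, it does not record the cost of a poor choice.

We study this cost in one of the two motivating applications of DAMDPs, the maximum leaky flow problem. A node that cannot see which other packets have survived may send its own packet into a collision. This can happen at every layer, so one might expect the loss to grow without bound as the graph gets deeper.

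**Contribution:** We define the price of layering and bound it by $O(\log k)$ for every leaky network with $k$ packets, independently of its depth. The bound follows from a rounding theorem for generalised flows. That theorem also gives the exact worst-case order, $\Theta(\log k)$, of two other quantities: the gap to the deterministic relaxation, and the advantage of adaptive policies over fixed routes. For the price of layering itself, our lower bound matches up to a factor $\log\log k$, which we do not close.

## 2 Background

### 2.1 Layerings of a DAMDP

In a DAMDP, the state of each node is drawn given the states and actions of its parents. The agent then chooses an action at that node.

**Definition 2.1** (Layering). A layering of a DAG is a map $\ell$ from nodes to positive integers with $\ell(u)<\ell(v)$ for every edge $(u,v)$. The *canonical* layering places each node as early as possible.

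At time $t$, the agent observes the states of the nodes with $\ell(v)=t$ and chooses their actions jointly. Subdividing long edges by relays makes this a finite-horizon MDP, whose optimal value we denote by $V_\ell$. Randomisation and memory do not increase this value, so we use them freely.

### 2.2 Maximum leaky flow

**Definition 2.2** (Leaky network). A leaky network is a DAG, possibly with parallel edges, with a single root (the source) and a single leaf (the sink). Each edge $e$ carries at most one packet and works with probability $\gamma_e\in(0,1]$, independently of the other edges. The source has $k$ outgoing edges and $k$ packets. The state of a node is the number of packets it receives. Its action places some of them on distinct outgoing edges, and the others are lost.

The return is the number of packets that reach the sink; we give no reward for intermediate progress. We write $H$ for the number of edges on a longest path, and $\sigma(P)=\prod_{e\in P}\gamma_e$ for the reliability of a path $P$.

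Replacing the random losses by their means gives the generalised maximum flow (Wayne, 1999):

$$\Lambda=\max\Big\{\sum_{e\text{ into sink}}\gamma_ex_e\;:\;0\le x\le1,\ \sum_{e\text{ out of }v}x_e\le\sum_{e\text{ into }v}\gamma_ex_e\ \text{ at every inner node }v\Big\}.\tag{1}$$

## 3 The Price of Layering

**Definition 3.1** (Price of layering). The price of layering of a DAMDP with positive optimal values is $\max_\ell V_\ell/\min_\ell V_\ell$.

We illustrate the definition with two examples.

**Guessing coins:** The root has children $g_1,\dots,g_m$ and $d_1,\dots,d_m$. Each $d_i$ has a child $c_i$ whose state is a fair coin. A common child of $g_i$ and $c_i$ records whether the action at $g_i$ equals the coin. A binary tree combines these records and pays one if all the guesses are right.

The canonical layering puts $g_i$ one layer before $c_i$ and has value $2^{-m}$. Delaying every $g_i$ by one layer gives value $1$. The price of layering is therefore $2^m$ on a graph with $5m$ nodes.

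**Three packets and two exits:** Three nodes each hold a packet. Each has a private two-edge path to each of two targets, and each target has one edge to the sink. The first edge of a private path works with probability $1/2$, and all other edges are reliable.

Acting simultaneously, the nodes deliver at most $3/4+1/2=5/4$ packets on average. Acting in turn, each can aim at a target that is still free, and they deliver $\mathbb E\min\{2,\mathrm{Bin}(3,1/2)\}=11/8$.

## 4 Routing Under Any Layering

### 4.1 The policy

A *fixed-route policy* chooses, before the episode, at most $k$ source–sink paths with distinct first edges, and assigns one packet to each. When several packets request the same edge, it sends the one whose remaining route is most reliable and discards the others. Ties are broken by a fixed numbering of the packets.

Let $V_{\rm fix}$ be the best value of such a policy. It does not depend on the layering.

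### 4.2 Upper bound on the price of layering

**Theorem 4.1.** *For every leaky network and every layering $\ell$,*

$$\frac{\Lambda}{\min\{4H,\ 6500\lceil\log_2 2k\rceil\}}\;\le\;V_{\rm fix}\;\le\;V_\ell\;\le\;\Lambda.\tag{2}$$

*In particular, the price of layering is $O(\min\{H,\log 2k\})$.*

The proof is in Appendix A, where we make no attempt to optimise constants. The term $4H$ comes from a standard sampling argument. The logarithmic term is our main result.

*Remark* 4.2. Suppose that all edges have capacity $c$, that the supply is $kc$, and that flow is divisible. Both ends of equation 2 then scale by $c$, since the policy can move packets of size $c$. The bound on the price of layering is unchanged.

### 4.3 Why the depth disappears

Routes sampled independently from a solution of equation 1 may meet a new competitor on every edge. We therefore reroute the flow before sampling.

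Linear programming duality cuts the network into $O(\log k)$ blocks, inside each of which every used path has reliability at least $1/2$. A block can still be arbitrarily deep. We show that its flow can be rearranged so that a typical unit meets only a constant amount of other flow.

Giving up a constant fraction of the flow in each block would cost a power of $k$ overall. Our rearrangement instead preserves any prescribed linear objective, and pays only a quadratic collision cost. These costs add over the blocks.

## 5 Lower Bounds

The first lower bound holds when the graph is already layered and all edges fail with the same probability, as in the flow experiments of Robert et al. (2025).

**Theorem 5.1.** *For every $p\in(0,1/2]$ and every integer $L\ge3$, there is a layered leaky network with $\gamma_e=1-p$ on all edges and $k\le48(4L)^L$ such that the canonical layering has value at most $192/L$, while another layering has value at least $1/4$. With edge-dependent probabilities, the same bounds hold with $H=3L+1$.*

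The worst-case price of layering is thus $\Theta(H)$ as a function of the depth. As a function of $k$, it lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$.

For large $L$, any learning algorithm confined to the canonical layering of these networks has linear regret against the best layering. This holds even if the algorithm knows the dynamics.

The second result shows that each of the last two inequalities in equation 2 can account for the whole logarithm.

**Theorem 5.2.** *For every $L\ge1$, there are leaky networks with $\gamma_e=1/2$ on all edges such that:*

1. *$k=2^L$, $\Lambda\ge1/4$, and $V_\ell\le2/L$ for every $\ell$;*
2. *$k=6\cdot2^L$, $V_\ell\ge1/2$ for every $\ell$, and $V_{\rm fix}\le1632/L$.*

Both theorems are proved in Appendix B.

## 6 Related work

The order of decisions and observations has been studied for influence diagrams. Nielsen & Jensen (1999) give conditions under which the order is immaterial, and Jensen & Vomlelová (2002) make it part of the strategy. Hopkins (2003) studies layer decompositions of a DAG in order to minimise their width. We are not aware of earlier bounds on the ratio between the values of different layerings of a leaky network.

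The ratio $V_\ell/V_{\rm fix}$ is an adaptivity gap in the sense of Dean et al. (2008). Sampling from a linear program and discarding conflicts is a standard way to bound such gaps (e.g. Bansal et al., 2012), and it gives our $O(H)$ bound. Our collision cost is modelled on the energy that governs percolation on trees (Lyons, 1992). Theorem 5.2(1) is the classical decay of a critical branching process. The recursion behind Theorem 5.1 resembles the one for unbuffered switching networks (Kruskal & Snir, 1983).

The closest rounding results concern lossless flows. Dinitz et al. (1999) round to unsplittable flows. Chen et al. (2007) route a constant fraction of the demand along disjoint trees under uniform node capacities, and Shepherd et al. (2015) give polylogarithmic guarantees for non-uniform capacities. Here the losses depend on the route, and a constant-fraction guarantee in each block is insufficient.

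Our block lemma combines the constraint counting of iterative rounding (Lau et al., 2011) with the fractional local ratio method (Bar-Yehuda et al., 2006). Chan & Lau (2012) used this combination for hypergraph matching. The new ingredient is the non-convex family of flows to which we apply it.

## 7 Conclusion

The layering of a DAMDP affects its optimal value, in general by an exponential factor. For leaky flows the factor is at most logarithmic in the number of packets, and one set of routes achieves this guarantee under every layering.

Three questions remain. The first is to close the $\log\log k$ gap. The second is to find the routes in polynomial time, since our proof only establishes their existence. The third is to determine the price for divisible flow, as Theorem 5.1 uses indivisible packets.

## References

N. Bansal, A. Gupta, J. Li, J. Mestre, V. Nagarajan and A. Rudra. When LP is the cure for your matching woes. *Algorithmica*, 2012.

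R. Bar-Yehuda, M. Halldórsson, J. Naor, H. Shachnai and I. Shapira. Scheduling split intervals. *SIAM Journal on Computing*, 2006.

Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming*, 2012.

J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 2007.

B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research*, 2008.

Y. Dinitz, N. Garg and M. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 1999.

M. Hopkins. Layerwidth: analysis of a new metric for directed acyclic graphs. *UAI*, 2003.

F. V. Jensen and M. Vomlelová. Unconstrained influence diagrams. *UAI*, 2002.

C. Kruskal and M. Snir. The performance of multistage interconnection networks for multiprocessors. *IEEE Transactions on Computers*, 1983.

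L. C. Lau, R. Ravi and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 1992.

T. D. Nielsen and F. V. Jensen. Welldefined decision scenarios. *UAI*, 1999.

A. Robert, A. A. Faisal and C. Pike-Burke. Posterior sampling for reinforcement learning on graphs. *Transactions on Machine Learning Research*, 2025.

F. B. Shepherd, A. Vetta and G. Wilfong. Polylogarithmic approximations for the capacitated single-sink confluent flow problem. *FOCS*, 2015.

K. Wayne. *Generalized Maximum Flow Algorithms*. PhD thesis, Cornell University, 1999.

## A Proof of Theorem 4.1

To see that $V_\ell\le\Lambda$, let $x_e$ be the probability that a policy places a packet on $e$. This decision is independent of whether $e$ works, so $e$ delivers $\gamma_ex_e$ packets on average. Hence $x$ is feasible in equation 1, and its objective is the value of the policy.

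To see that $V_{\rm fix}\le V_\ell$, note that a fixed-route policy only needs to know which packets have reached the current node. The state reveals how many have arrived. The agent can draw their identities from the conditional law given this count and the earlier actions. Only the count affects the dynamics, so the simulated process has the correct law.

It remains to bound $V_{\rm fix}$ from below.

### A.1 Collision cost

Let $P$ and $P'$ be paths ending at the sink. If they share no edge, set $\kappa(P,P')=0$. Otherwise, let $e$ be their first common edge and set

$$\kappa(P,P')=\sigma(P_{<e})\,\sigma(P'_{<e})\min\{\sigma(P_{\ge e}),\sigma(P'_{\ge e})\},$$

where $P_{<e}$ is the part of $P$ before $e$ and $P_{\ge e}$ is the rest. Note that $\kappa(P,P')\le\min\{\sigma(P),\sigma(P')\}$. For non-negative path weights $w$, define

$$\mathrm{val}(w)=\sum_Pw_P\,\sigma(P),\qquad \mathcal E(w)=\sum_{P,P'}w_Pw_{P'}\,\kappa(P,P').$$

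Sums over pairs are always ordered and include the diagonal.

**Lemma A.1.** *For any weights $w$ on source–sink paths and any $\alpha>0$,*

$$V_{\rm fix}\ge\frac{\alpha\,\mathrm{val}(w)-\mathcal E(w)}{\alpha^2}.$$

*Proof.* Independently for each $P$, create a Poisson number of packets with route $P$ and mean $w_P/\alpha$. Apply the rule of Section 4.1, also at the source. Each realisation of the routes is then a fixed-route policy. The expected number of packets whose whole route works is $\mathrm{val}(w)/\alpha$.

Suppose that such a packet, with route $P$, is discarded at an edge $e$ in favour of a packet with route $P'$. Then $e$ is their first common edge, since both could not have crossed an earlier one. Moreover, $\sigma(P_{\ge e})\le\sigma(P'_{\ge e})$. The disjoint edge sets $P$ and $P'_{<e}$ must both work, which has probability $\kappa(P,P')$.

The expected number of ordered pairs of distinct packets with routes $(P,P')$ is $w_Pw_{P'}/\alpha^2$. The expected loss is therefore at most $\mathcal E(w)/\alpha^2$, and some realisation does at least as well as the average. $\square$

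Decomposing an optimal solution of equation 1 into paths gives weights with $\mathrm{val}(w)=\Lambda$ and $\sum_{P'\ni e}w_{P'}\sigma(P'_{<e})\le1$ for every edge $e$. It follows that $\mathcal E(w)\le H\Lambda$. Taking $\alpha=2H$ gives $V_{\rm fix}\ge\Lambda/(4H)$.

### A.2 Admissible flows

A *block network* is a DAG, whose edges we call arcs, with three kinds of nodes:

- *entries*, with no incoming arc and one outgoing arc;
- *exits*, with one incoming arc and no outgoing arc;
- inner nodes, with (in-degree, out-degree) equal to $(1,1)$, $(2,1)$ or $(1,2)$.

A $(1,1)$ node multiplies the flow by a gain of at least $1$, and the other inner nodes conserve flow. The product of the gains along any path is at most $2$.

Let $f\ge0$ be a flow. Its *supplies* are the flows leaving the entries, and $y_t(f)$ is the flow into exit $t$. The *side flow* of an arc is the flow on the other arc entering its head, or zero if there is none. For an entry–exit path $Q$, let $\mathrm{in}_Q(f)$ be the flow on its first arc plus the side flows of all its arcs. This is linear in $f$.

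The following terms refer to the support of $f$.

1. A *merge* has two incoming arcs, and its *load* is its outflow. A *split* has two outgoing arcs.
2. An arc is *rigid* if no split precedes it, its tail included.
3. A node is *final* if no split can be reached from it, itself included.
4. A *junction* is a non-final merge with no rigid incoming arc.
5. An arc is *heavy* if its flow is at least $20$.

**Definition A.2** (Admissible flow). A flow is admissible if:

- **(A1)** every non-final merge has load at most $1$, or has a rigid incoming arc with flow at most $1$;
- **(A2)** all supplies are at most $1$, and $y_t\le5$ at every exit;
- **(A3)** in each connected component of the set of arcs with flow strictly above $20$, the side flows sum to at most $20$.

Connectivity ignores directions. Any flow bounded by $1$ on every arc is admissible. We record three properties of admissible flows.

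**Paths without splits.** If no interior node of a path is a split, its last arc carries at least the flow on its first arc plus all the flow that joins along the way. In particular, an arc entering a final node carries at most $5$.

**Heavy arcs.** If a heavy arc enters a merge, (A1) shows that the other incoming arc is rigid and carries at most $1$. Connected sets of heavy arcs are therefore trees directed away from a root. The root of a component in (A3) receives at most $21$, so no arc carries more than $2(21+20)=82$.

**Closure.** When the support shrinks, rigid arcs stay rigid and final nodes stay final. Hence any flow $f'$ with $0\le f'\le f$ is admissible if $f$ is. The admissible flows also form a compact set. Indeed, from a convergent sequence we can extract a subsequence with constant support, on which the same alternative of (A1) holds at each merge. Then (A1) and (A2) pass to the limit. So does (A3), because an arc above $20$ in the limit is eventually above $20$.

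**Lemma A.3.** *Let $f\ne0$ be admissible. At least one of the following holds.*

1. *The support of $f$ contains an entry–exit path $Q$ with $\mathrm{in}_Q(f)\le87$.*
2. *There is a signed flow $h\neq0$ on the support of $f$, with zero supplies and non-zero at no more than two exits, such that $f+h$ and $f-h$ are admissible.*

*Proof.* Assume that the first statement fails. Then no entry in the support is final, since its path would have $\mathrm{in}_Q(f)\le5$.

Let $N$ be the number of splits. The signed flows on the support with zero supplies form a space of dimension $N$, with one free parameter per split. They all vanish on rigid arcs. We show that fewer than $N$ linear conditions suffice to preserve admissibility.

From each outgoing arc of a split, walk forward until first reaching a split, a junction or a final node. Call this walk a *branch*. Let $n_s,n_j,n_f$ count the branches with each kind of end, so that $n_s+n_j+n_f=2N$. A branch ending at a final node is a single arc. Since $f\neq0$ and no entry is final, $n_f\ge1$.

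**Part i: at most $n_f/3$ exits have $y_t=5$.** The flow into an exit is the sum of the contributions of the branches that end at the final nodes leading to it. It suffices to show that each contribution is at most $2$.

Suppose that a branch contributes more. Walk backward from it to the first merge or entry $v$. The outflow of $v$ exceeds $1$, so $v$ is a merge, and by (A1) it has a rigid incoming arc. Continue backward along that arc to an entry, and forward from the branch to the exit.

On the resulting path $Q$, the supply and the flow joining up to and including $v$ total at most $82$. Nothing joins between $v$ and the branch, and at most $5$ joins afterwards. Thus $\mathrm{in}_Q(f)\le87$, a contradiction.

Junctions have load at most $1$. We conclude also that every branch that does not end at a split carries at most $2$ on its last arc.

**Part ii: at most $n_j/2$ junctions have load $1$.** From each incoming arc of such a junction, walk backward along non-rigid arcs to the first split. The last arc traversed starts a branch that ends at a junction.

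These branches are all distinct. Indeed, the forward continuation of an arc is unique until the next split. It contains at most one junction of load $1$, because any later junction on it would have load above $1$.

**Part iii: at most $n_s/2$ conditions preserve (A3).** Choose a minimal set $M$ of arcs with flow exactly $20$ such that each component of the heavy arcs outside $M$ has total side flow at most $20$. Such a set exists by (A3). Call its non-rigid arcs *marks*.

The branches that end at splits link the splits into rooted trees. If the arc entering the root split of a tree is non-rigid, extend the tree backward along non-rigid arcs to the nearest junction. Every non-rigid heavy arc lies in one of these trees, since its forward continuation meets a split before any junction or final node. At a merge inside a tree, the other incoming arc is rigid and carries at most $1$.

Consider a tree in which $\nu$ branches do not end at splits, and call these its leaves. It has $\nu-2$ other branches. By Part i, its total outflow is at most $2\nu$. As gains are at least $1$, the side flows of its heavy arcs also sum to at most $2\nu$.

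Order the marks of this tree by ancestry, so that they form a forest. A mark with no mark below it needs at least $10$ leaves to carry its flow, so there are at most $\nu/10$ such marks. Consequently, at most $\nu/5$ marks are roots of the forest or have a sibling in it.

Every other mark $a$ is the only child of a mark $a'$. Define the *territory* of a mark to be the set of arcs of the tree for which it is the nearest mark at or above them. By minimality, removing $a$ from $M$ creates a component with side flow above $20$. This component lies within the territories of $a$ and $a'$.

Each territory is used in this way at most twice, so there are at most $2\cdot2\nu/20=\nu/5$ such marks. The tree therefore has at most $2\nu/5$ marks. If it has any, then $\nu\ge10$ and $2\nu/5\le(\nu-2)/2$. Summing over the trees gives at most $n_s/2$ marks.

**Part iv: the perturbation.** We have $n_f/3+n_j/2+n_s/2<N$. Hence some non-zero signed flow $h$ on the support, with zero supplies, vanishes at the exits of Part i, on the outgoing arcs of the junctions of Part ii, and on $M$. Choose such an $h$ with minimal support.

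This support is connected. If it touches $b$ inner nodes, it has at most $b+1$ arcs. Otherwise the $b$ conservation equations would have a two-dimensional solution space, and an arc could be eliminated. At least $b-1$ arcs join inner nodes, so at most two enter exits.

Finally, scale $h$ down so that $f\pm h$ have the same support as $f$ and all strict inequalities persist. Junction loads stay at most $1$ and rigid arcs are unchanged, which gives (A1). Condition (A2) holds by construction. Every arc above $20$ in $f\pm h$ is a heavy arc of $f$ outside $M$. Its side flow is zero or lies on a rigid arc, so it is unchanged. This gives (A3). $\square$

### A.3 Rerouting a block

Fix weights $W_t\ge0$ on the exits, and a symmetric matrix $A$ with $0\le A_{tt'}\le\min\{W_t,W_{t'}\}$. Let $\mu$ assign an initial mass $\mu_Q\geq 0$ to each entry–exit path $Q$, whose exit we denote by $t(Q)$. Write $f^\mu$ for the resulting flow, and set

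$$R(\mu)=\sum_{Q,Q'\text{ sharing a node}}\mu_Q\mu_{Q'}\min\{W_{t(Q)},W_{t(Q')}\}.$$

For a linear functional $\lambda$ on flows, let $G_\lambda(f)=\lambda(f)-y(f)^\top A\,y(f)$. Finally, let $\psi(y)=200y-2y^2$.

**Lemma A.4.** *For every admissible $f$ and every $\lambda$, there is a $\mu$ such that $f^\mu$ has the same supplies as $f$ and*

$$G_\lambda(f^\mu)-R(\mu)\;\ge\;G_\lambda(f)-\sum_tW_t\,\psi(y_t(f)).\tag{3}$$

*Proof.* We use induction on the size of the support, for all $\lambda$ simultaneously. The case $f=0$ is immediate.

Denote the right-hand side of equation 3 by $\Phi(f)$. Maximise $\Phi$ over the compact set of admissible flows that have the same supplies as $f$ and are supported within its support. Among the maximisers, take one of largest Euclidean norm. It suffices to prove the claim for this flow, which we again call $f$.

If a vector $\Delta$ has at most two non-zero coordinates, then $\Delta^\top A\Delta\le2\sum_tW_t\Delta_t^2$. Thus $\Phi$ is convex along any direction $h$ as in Lemma A.3(2). If such an $h$ existed, both $f\pm h$ would be maximisers, and one would have a larger norm. So the support contains a path $Q$ with $\mathrm{in}_Q(f)\le87$.

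Let $q$ be the largest flow along $Q$ with $q\le f$. Let $m$ be its initial mass, and let $d\ge m$ be the amount it delivers to $t=t(Q)$. The flow $f'=f-q$ is admissible and has smaller support. Apply the induction hypothesis to $f'$ and the functional

$$\lambda'(g)=\lambda(g)-2d\,(Ay(g))_t-2mW_t\,\mathrm{in}_Q(g).$$

This yields $\mu'$. Let $\mu$ be $\mu'$ with mass $m$ added on $Q$.

A path $Q'$ that shares a node with $Q$ either starts at the same entry or joins $Q$ through a side arc. In both cases it carries at least $\mu'_{Q'}$ there. Hence

$$R(\mu)\le R(\mu')+m^2W_t+2mW_t\,\mathrm{in}_Q(f^{\mu'}).$$

Expanding the quadratic form and applying the induction hypothesis gives

$$\begin{aligned}
G_\lambda(f^\mu)-R(\mu)&\ge G_{\lambda'}(f^{\mu'})-R(\mu')+G_\lambda(q)-m^2W_t\\
&\ge G_{\lambda'}(f')-\sum_uW_u\psi(y_u(f'))+G_\lambda(q)-m^2W_t\\
&=G_\lambda(f)-\sum_uW_u\psi(y_u(f'))-mW_t\big(m+2\,\mathrm{in}_Q(f')\big).
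\end{aligned}$$

Since $\mathrm{in}_Q(f')=\mathrm{in}_Q(f)-m$, the last bracket is at most $174$. Since $\psi'\ge180$ on $[0,5]$, we have $\psi(y_t(f))-\psi(y_t(f'))\ge180m$. The other exits are unchanged, so equation 3 follows. $\square$

### A.4 Combining the blocks

**The blocks.** Let $\theta=\Lambda/(2k)$. Subtract $\theta\sum_{e\text{ out of source}}x_e$ from the objective in equation 1, and let $x$ maximise the result. The penalty is at most $\Lambda/2$, so $x$ delivers at least $\Lambda/2$. Restrict the network to the support of $x$.

Let $\pi_v\ge0$ be optimal multipliers of the node constraints, and put $\pi_{\rm source}=\theta$ and $\pi_{\rm sink}=1$. Complementary slackness gives

$$\pi_u\le\gamma_e\pi_v\qquad\text{for every edge }e=(u,v)\text{ of the support}.\tag{4}$$

Every remaining node is reachable from the source, so $\pi_v\ge\theta>0$ and flow is conserved exactly. Every remaining node therefore reaches the sink, and $\pi_v\le\sigma(P)\le1$ for every path $P$ from $v$ to the sink.

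Let $B_0$ consist of the sink and the inner nodes with $\pi_v\ge\Lambda$. For $1\le j\le J:=\lceil\log_22k\rceil$, let $B_j$ consist of the inner nodes with $2^{-j}\Lambda\le\pi_v<2^{1-j}\Lambda$. By equation 4, no edge leaves $U_j=B_0\cup\dots\cup B_j$. The set $U_J$ contains every node except the source.

A *routing* of $U_j$ is a weighting of the paths that begin with an edge entering $U_j$ and end at the sink, such that those beginning with $e$ have total weight $x_e$. Because $x_e\le1$, the pairs with the same first edge contribute at most $\mathrm{val}(w)$ to $\mathcal E(w)$.

**The block containing the sink.** Decompose $x$ to obtain a routing $w_0$ of $U_0$, with $\mathrm{val}(w_0)\ge\Lambda/2$. We claim that

$$\mathcal E(w_0)\le2\,\mathrm{val}(w_0).\tag{5}$$

If $U_0$ contains only the sink, paths with different first edges are disjoint and the claim holds. Otherwise $\Lambda\le1$, and every unit arriving in $U_0$ delivers at least $\Lambda$. The total delivered is at most $\Lambda$, so $\sum_{e'}\gamma_{e'}x_{e'}\le1$, where $e'$ ranges over the entering edges. If $P'$ begins with $e'$ and $P$ does not, then $\kappa(P,P')\le\sigma(P)\gamma_{e'}$. These pairs contribute at most $\mathrm{val}(w_0)$, which proves equation 5.

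**Adding a block.** Given a routing $w$ of $U_{j-1}$ and any $\alpha$, we construct a routing $w^+$ of $U_j$ with

$$\alpha\,\mathrm{val}(w^+)-\mathcal E(w^+)\ge(\alpha-801)\,\mathrm{val}(w)-\mathcal E(w).\tag{6}$$

We first turn $B_j$ into a block network. Edges entering $B_j$ become entries, and edges leaving it become exits. An edge $e=(u,v)$ inside $B_j$ becomes a $(1,1)$ node with gain $\gamma_e\pi_v/\pi_u$. Each gain is at least $1$ by equation 4, and their product along a path is at most $2$ by the definition of $B_j$.

At each $v\in B_j$, connect every incoming edge to every outgoing edge, using a binary tree of splits after the former and a binary tree of merges before the latter. Distribute $x$ proportionally over these connections, and multiply it by $\rho_v=2^{j-1}\pi_v/\Lambda\in[1/2,1)$. The result is a flow $f$ bounded by $1$, which is therefore admissible. For an exit $t$, write $\rho_t$ for the factor at its tail.

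For each edge $e$ entering $U_{j-1}$, let $P_e$ be a random path drawn in proportion to $w$ among those beginning with $e$. Define

$$\omega_e=\mathbb E\,\sigma(P_e),\qquad K_{ee'}=\mathbb E\,\kappa(P_e,P'_{e'})\le\min\{\omega_e,\omega_{e'}\},$$

where the two paths are drawn independently. Set $W_t=4\omega_t$ and $A_{tt'}=K_{tt'}/(\rho_t\rho_{t'})$. These satisfy the assumptions of Section A.3.

Any $\mu$ with the supplies of $f$ defines a routing $w^+$ as follows. A block path $Q$ that begins with an edge $e$ into $v$ receives weight $\mu_Q/(\rho_v\gamma_e)$, and continues from its exit $t$ according to $P_t$. Paths whose first edge bypasses $B_j$ keep their weights.

Put $z_t=y_t(f^\mu)/\rho_t$ at the exits, and $z_e=x_e$ on the other edges entering $U_{j-1}$. Then $\mathrm{val}(w^+)=\omega^\top z$. We split $\mathcal E(w^+)$ according to the first common edge of a pair.

- If its head lies in $U_{j-1}$, the total contribution is at most $z^\top Kz$.
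- If it enters $B_j$, it is the first edge of both paths. The total contribution is at most $\mathrm{val}(w^+)$.
- If it lies inside $B_j$, it follows the first edges $e,e'$ of the two paths, so $\kappa\le\gamma_e\gamma_{e'}\min\{\sigma(P_t),\sigma(P'_{t'})\}$. Since $\rho_v\ge1/2$, the total contribution is at most $R(\mu)$.

Therefore

$$\alpha\,\mathrm{val}(w^+)-\mathcal E(w^+)\ge(\alpha-1)\,\omega^\top z-z^\top Kz-R(\mu).$$

Up to an additive constant, the first two terms on the right equal $G_\lambda(f^\mu)$ for a linear functional $\lambda$. At the original flow $f$, where $z=x$, they equal $(\alpha-1)\mathrm{val}(w)-\mathcal E(w)$. Moreover,

$$\sum_tW_t\psi(y_t(f))\le800\sum_t\omega_tx_t\le800\,\mathrm{val}(w).$$

Choosing $\mu$ by Lemma A.4 proves equation 6.

**Completing the proof.** Apply equation 6 for $j=1,\dots,J$, with $\alpha_j=2+801(J+j)$. Together with equation 5, this yields weights $w_J$ on source–sink paths such that

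$$\alpha_J\,\mathrm{val}(w_J)-\mathcal E(w_J)\ge801J\,\mathrm{val}(w_0)\ge\frac{801J\Lambda}{2}.$$

Since $\alpha_J\le1604J$, Lemma A.1 gives $V_{\rm fix}\ge\Lambda/(6500J)$. $\square$

## B Proofs of the lower bounds

Distinct packets never cross the same edge. We may therefore generate the failures by giving each packet its own independent coin for each step. We also use the following bound for a binomial variable $Z$ with mean at most $m/6$, where $m$ is a positive integer:

$$\mathbb P(Z\ge m)\le\frac{(m/6)^m}{m!}\le2^{-m}.\tag{7}$$

### B.1 Proof of Theorem 5.1

Let $\gamma=1-p$, and let $T$ be the least integer with $q:=\gamma^T\le1/L$. Then $T\ge2$ and $r:=\gamma q\ge1/(4L)$. Put $m_j=\lceil24r^{j-L}\rceil\le48r^{j-L}$.

The network has stages $j=0,\dots,L-1$. Stage $j$ has $m_j$ *dispatchers* and $m_{j+1}$ *targets*, with a private path of $T$ edges from every dispatcher to every target. Each target has one outgoing edge, which leads to its own dispatcher in the next stage, or to the sink after the last stage. The source has one edge to each dispatcher of stage $0$. The graph is layered, and $k=m_0\le48(4L)^L$.

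For the second assertion, take $T=2$. Give the first edge of each private path reliability $q=1/L$, and all other edges reliability $\gamma=1$. The argument below covers both cases.

**The canonical layering.** Fix an optimal policy. Let $\nu_j$ be the expected number of packets at the dispatchers of stage $j$, and let $\nu_L$ be the value.

The dispatchers of a stage act simultaneously. A target to which they send $n$ packets receives at least one with probability at most $1-(1-q)^n$. This is concave in $n$, so

$$\nu_{j+1}\le\gamma m_{j+1}\big(1-(1-q)^{\nu_j/m_{j+1}}\big).$$

Using $1/(1-e^{-u})\ge1/u+1/2$ for $u>0$, and $-\ln(1-q)\le q/(1-q)$, we obtain

$$\frac1{\nu_{j+1}}\ge\frac{1-q}{r\nu_j}+\frac1{2m_{j+1}}.$$

Thus $b_j=r^{j-L}/\nu_j$ satisfies $b_{j+1}\ge(1-q)b_j+1/96$. It follows that

$$\frac1{\nu_L}=b_L\ge\frac1{96}\sum_{i=0}^{L-1}(1-q)^i\ge\frac1{96}\sum_{i=0}^{L-1}\Big(1-\frac iL\Big)\ge\frac L{192}.$$

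**A sequential layering.** In each stage, let the dispatchers act one at a time. Visit the inner nodes of a dispatcher's private paths before the next dispatcher, and visit the targets last.

Call a target *claimed* once a packet reaches the last inner node of a path to it. Launch $n=\lceil r^{-L}\rceil$ packets, and let each dispatcher aim at an unclaimed target whenever one exists. No target then receives two packets.

A given packet is blocked in stage $j$ only if the coins of at least $m_{j+1}$ other packets carry them to the last inner nodes of that stage. The number of such packets is binomial, with mean at most $nr^{j+1}/\gamma\le m_{j+1}/6$. It is independent of the coins of the given packet.

The integers $m_j$ are distinct and at least $24$. By equation 7, the union of these events over the stages has probability below $1/2$. The value is therefore at least $n\gamma r^L/2\ge1/4$. $\square$

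### B.2 Proof of Theorem 5.2

**Part 1.** Take a complete binary tree of height $L$, directed towards its root. Join the source to every leaf, and the root to the sink. Setting $x_e=1$ on the source edges and $x_e=1/2$ elsewhere shows that $\Lambda\ge1/4$.

Let $u_i$ be the probability that working edges connect the source to a given node at height $i$. Then $u_{i+1}=u_i-u_i^2/4$, so $1/u_{i+1}\ge1/u_i+1/4$. Every policy thus has value at most $u_L/2\le2/L$.

**Part 2.** Take nodes $v_0,\dots,v_L$, with $m_i=6\cdot2^{L-i}$ parallel edges from $v_i$ to $v_{i+1}$. Launch $2^L$ packets, and always use distinct edges when possible. By equation 7, as above, each packet arrives with probability at least $2^{-L}/2$. Hence $V_\ell\ge1/2$.

Now consider a fixed-route policy with value $F>0$. Let $N_i$ be the number of packets at $v_i$, and let $D_i$ be the number discarded there. The sequence $a_i=2^{i-L}\mathbb EN_i$ satisfies

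$$a_0\le6,\qquad a_L=F,\qquad a_i-a_{i+1}=2^{i-L}\mathbb ED_i\ge 0.$$

Suppose that $a_i\in(b,2b]$ for $i_0\le i\le i_1$. Choose the integer $t\ge1$ with $12\le2^tb<24$.

For each $i$ with $i_0+t\le i<i_1$, form as many disjoint pairs as possible of packets at $v_{i-t}$ whose routes share the edge leaving $v_i$. There are at least $(N_{i-t}-m_i)/2$ pairs, and hence at least $3\cdot2^{L-i}$ in expectation.

Call a pair *lucky* if the coins of both packets succeed at steps $i-t,\dots,i-1$. This has conditional probability $4^{-t}$. One packet of a lucky pair must be discarded at some $v_\tau$ with $i-t\le\tau\le i$, and we charge $2^{i-L}$ to that discard. The expected total charge is at least

$$3\cdot4^{-t}(i_1-i_0-t)_+\ge\frac{b^2(i_1-i_0-t)_+}{192}.$$

A packet discarded at $v_\tau$ belongs to at most one pair for each $i\in[\tau,\tau+t]$, and these pairs have already been formed. Given the coins of the steps before $\tau$, the pair for $i$ is lucky with probability at most $4^{\tau-i}$. The expected charge to the discard is thus at most

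$$\sum_{i\ge\tau}2^{i-L}4^{\tau-i}=2\cdot2^{\tau-L}.$$

Summing over $i_0\le\tau<i_1$ bounds the expected total charge by $2(a_{i_0}-a_{i_1})\le2b$. Comparing the two bounds gives

$$i_1-i_0+1\le t+1+\frac{384}{b}\le\frac{408}{b}.$$

Finally, sum over $b=F/2,F,2F,\dots$. This gives $L+1\le1632/F$, and hence $V_{\rm fix}\le1632/L$. $\square$
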